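\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Beta}{{\boldsymbol\beta}}
\newcommand{\Eta}{{\boldsymbol\eta}}
\newcommand{\bth}{{\boldsymbol\theta}}
\newcommand{\bPsi}{{\boldsymbol\Psi}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\title{Regression of ranked responses at the least squares rate for every design}
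\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the model $Y_i=F(\x_i'\Beta_0+\varepsilon_i)$ when the data are the
$n\times p$ design and the ranks of the responses, and both $F$ and the error
distribution are unknown. Nothing is assumed about the design. For log-concave
errors with variance $\sigma^2$, an iteration of sorting and ordinary least
squares recovers the index $\x_i'\Beta_0$, up to a monotone relabeling, with mean
absolute error $C\sigma\sqrt{p\log^3 n/n}$. The constant is absolute and the
running time is polynomial. Apart from the logarithm, this is the minimax error
when the raw responses are observed and $F$ is known. A second estimator,
computed by exhaustive search, attains the least squares rate in truncated loss
for every error distribution. Neither maximum Spearman correlation nor least
squares on normal scores has these properties. We deduce bounds for the
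direction of $\Beta_0$ and extend the results to responses ranked in separate
batches.
\end{abstract}

\section{Introduction}

Least squares has a guarantee that asks nothing of the covariates. If
$Y_i=\x_i'\Beta_0+\varepsilon_i$ with independent centered errors of variance
$\sigma^2$, the fitted values have mean squared error at most $\sigma^2p/n$,
whatever the design and however large $\Beta_0$. We ask whether such a guarantee
survives when the responses are replaced by their ranks.

\citet{donohue2016} raised the question of what the rank transformation costs in
this model and compared two kinds of estimator. Their Gaussian Quantile
Regression applies least squares to the normal scores of the responses. It is
cheap, but its justification requires Gaussian covariates. The estimator of
\citet{cavanagh1998}, which they call Spearmax, maximizes Spearman's correlation
between responses and fitted values. It needs weaker assumptions, but its
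objective is a step function of $p$ variables. They also tried, in simulations,
an iterated least squares method meant to combine the advantages of the two. We
show that the advantages can be combined, with no condition on the design at
all.

We first need a loss that makes sense for every design. Write
$\theta_i=\x_i'\Beta_0$ and $\bth=\X\Beta_0$. If the errors are bounded and the
$\theta_i$ are far apart, then the ranks are the same for all $\Beta$ near
$\Beta_0$, and they reveal only the order of the $\theta_i$. We therefore measure
the error of $\Beta$ after a monotone relabeling of its fitted values:
\begin{equation}\label{eq:err}
\Err(\Beta)=\inf_{g}\ \frac1n\sum_{i=1}^n|\theta_i-g(\x_i'\Beta)|.
\end{equation}
Here and below $g$ ranges over nondecreasing functions. This loss measures the
quality of the predicted ranks in the units of the latent linear model. If
$\theta_{[k]}$ is the index of the unit that $\Beta$ puts in position $k$, and
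$\theta_{(k)}$ is the $k$th smallest index, then
$n^{-1}\sum_k|\theta_{[k]}-\theta_{(k)}|\le2\Err(\Beta)$, because sorting is a
contraction in $\ell_1$.

\begin{thm}\label{thm:head}
Let the design and $\Beta_0$ be arbitrary, let $F$ be strictly increasing, and
let the errors be i.i.d.\ with an unknown log-concave density of variance
$\sigma^2$. Suppose $n\ge3$ and $p\log^3n\le n$. The rank-based estimator
$\hat\Beta_n$ defined below, run for $T\ge n\|\bth\|^2/(p\sigma)^2$ steps,
satisfies
\[
\E\,\Err(\hat\Beta_n)\le C\sigma\sqrt{\frac{p\log^3n}{n}},
\]
where $C$ is an absolute constant.
\end{thm}

After one factorization of $\X$, a step costs $O(n\log n+np)$ operations. A
variant needs a number of steps that is only logarithmic in $\|\bth\|/\sigma$
(Corollary~\ref{cor:ell}). The rate $\sigma\sqrt{p/n}$ cannot be improved, even
with the raw responses (Proposition~\ref{prop:low}).

\subsection{An iterated least squares regression on paired ranks}

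Throughout, $n\ge3$, and $c,C$ denote positive absolute constants. We assume
\begin{itemize}
\item[(A1)] $\x_1,\dots,\x_n$ are arbitrary fixed vectors in $\RR^p$;
\item[(A2)] $\varepsilon_1,\dots,\varepsilon_n$ are i.i.d.\ with an unknown
distribution;
\item[(A3)] $Y_i=F(\x_i'\Beta_0+\varepsilon_i)$ with $F$ unknown and strictly
increasing;
\item[(A4)] the data are the $\x_i$ and the ranks $R_n(Y_i)=\#\{j:Y_j\le Y_i\}$.
\end{itemize}
Put $J=\lceil\log_2n\rceil$ and $H=\sum_{h=1}^{n-1}1/h$. Given $\Beta$, with
fitted values $\uu=\X\Beta$, one step of the method has three parts.

\medskip\noindent\emph{Pair.} Sort the units by $u_i$, breaking ties by $i$. Draw
a lag $h\in\{1,\dots,n-1\}$ with probability $1/(hH)$ and, independently, a fair
bit $\omega$. Pair position $k+h$ with position $k$ for every $k\le n-h$ such
that $\lceil k/h\rceil\equiv\omega \pmod 2$. These pairs are disjoint. For a pair
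$e=(i,j)$, with $i$ in the later position, put
\[
b_e=u_i-u_j\ge0,\qquad s_e=\sign(R_n(Y_i)-R_n(Y_j)).
\]

\noindent\emph{Bin.} Round each gap to
$\tilde b_e=\min(2^{-J}\lfloor2^Jb_e\rfloor,J)$. Call the intervals
$[2^{-k},2^{1-k})$, $1\le k\le J$, and $[k,k+1)$, $1\le k<J$, \emph{levels}. For a
level of length $\gamma$, list the pairs whose $\tilde b_e$ lies in it by
increasing $\tilde b_e$, breaking ties by position. Cut the list into consecutive
\emph{bins} of $8J/\gamma^2$ pairs. The last bin of a level may have fewer pairs;
a bin with exactly $8J/\gamma^2$ pairs is \emph{full}.

\medskip\noindent\emph{Regress.} With $\bar s_B$ the average sign in bin $B$,
define residuals
\[
\psi_e=s_e-q_e,\qquad
q_e=\begin{cases}
0,&\tilde b_e=0,\\
\max(\bar s_B,0),&e\in B,\\
1,&\tilde b_e=J.
\end{cases}
\]
Let $\bPsi\in\RR^n$ have entry $\psi_e$ at $i$ and $-\psi_e$ at $j$ for each pair
$e=(i,j)$, and zero at unpaired units. Replace $\Beta$ by
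\begin{equation}\label{eq:step}
\Beta+\frac pn\,(\X'\X)^{+}\X'\bPsi,
\end{equation}
where $+$ denotes the pseudoinverse.

\medskip
Start at $\Beta^{(1)}=0$, and let $\hat\Beta_n$ be drawn uniformly from the
iterates $\Beta^{(1)},\dots,\Beta^{(T)}$. The method needs no pilot estimate, and
its only input besides the data is $T$. Our bounds hold for every sufficiently
large $T$.

Section~\ref{sec:back} reviews related work, and Section~\ref{sec:theory}
contains the risk bounds. Section~\ref{sec:ex} gives examples, and
Section~\ref{sec:plates} treats responses ranked in batches.

\section{Background}\label{sec:back}

\subsection{Rank correlation estimators}
\citet{han1987} proposed maximizing Kendall's correlation between the responses
and the fitted values. \citet{sherman1993} and \citet{cavanagh1998} proved
$\sqrt n$-consistency and asymptotic normality for this estimator and for
Spearmax, and \citet{fan2020} obtained the rate $\sqrt{p/n}$ when $p/n\to0$.
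These results concern random covariates whose distribution makes the population
criterion smooth and curved at $\Beta_0$, and their constants depend on that
curvature. Exact computation has been approached by mixed integer programming
\citep{shin2021}.

\subsection{Least squares on scores}
The estimator of \citet{donohue2016} regresses $\Phi^{-1}(R_n(Y_i)/(n+1))$ on
$\x_i$. Least squares on a transformed response estimates a multiple of $\Beta_0$
when $\E(\x\mid\x'\Beta_0)$ is linear \citep{li1989}, and \citet{plan2016} give
finite-sample bounds for Gaussian designs. For other designs the limiting
direction can be wrong; see Section~\ref{sec:fail}.

\subsection{Rank likelihoods}
When the error distribution is known one can maximize the probability of the
observed ranks \citep{pettitt1982}. \citet{bickel1997} showed, for fixed $p$ and
under regularity conditions, that the ranks then carry the full semiparametric
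information. \citet{hoff2026} develop this approach for general ordinal responses
with Gaussian errors. \citet{yu2021} study the asymptotics of a pairwise rank
likelihood for an unknown error distribution.

\subsection{Iterations that estimate the link}
The closest algorithmic relative of \eqref{eq:step} is the Isotron
\citep{kalai2009,kakade2011}, which alternates isotonic regression on the fitted
values with a linear update from the residuals. Its guarantees hold for any
bounded design and a Lipschitz link, but at nonparametric rates. Parametric rates
for related score and gradient methods are known under smoothness and
identification conditions on the design \citep{balabdaoui2019,khan2021}.

Our bin averages resemble a link estimate, but the analysis never needs them to
be accurate. They only center the signs. The number of bins can be a power of
$n$, so a cost of one degree of freedom per bin would destroy the rate.
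Lemma~\ref{lem:bin} shows that a full bin costs at most $1/n$. We know of no
earlier rank-based estimator, whether or not it runs in polynomial time, that has
been shown to attain the least squares rate uniformly over designs when the error
distribution is unknown.

\subsection{Sources of the tools}
Differencing neighbors to remove an unknown function is used by
\citet{yatchew1997}. Comparing two binary responses through their odds ratio is
the conditional logit device \citep{chamberlain1980}. Splitting a sum over pairs
into sums over disjoint pairs is due to \citet{hoeffding1963}. Checking order by
comparisons at all scales comes from tests of sortedness \citep{ergun2000}. Our
analysis of the iteration is the usual regret argument \citep{zinkevich2003}, and
Corollary~\ref{cor:ell} uses accuracy certificates in the sense of
\citet{nemirovski2010}. The estimator of Section~\ref{sec:any} is built from
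tests in the manner of \citet{birge2006}, and Lemma~\ref{lem:123} is a crude form
of an inequality of \citet{alon1995}.

\section{Risk bounds}\label{sec:theory}

Table~\ref{tab:not} lists the notation. The function $\rho=\log\cosh$ is even and
convex, and $\rho(t)/t^2$ decreases on $(0,\infty)$. Hence
\begin{equation}\label{eq:rho}
\rho(t/2)\ge\rho(t)/4,\qquad \rho(t)\ge0.4\min(t^2,|t|).
\end{equation}
For nonrandom $(\Beta,h,\omega)$ the signs $s_e$ are independent with means
$\mu_e$, because the pairs are disjoint.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
$M(t)=\E\sign(t+\varepsilon_1-\varepsilon_2)$ & mean of a comparison\\
$D=\max_{i,j}|\theta_i-\theta_j|$ & range of the index\\
$a_e=\theta_i-\theta_j,\quad \mu_e=M(a_e)$ & true gap and mean sign of $e=(i,j)$\\
$v_e=|a_e|\,\mathbf 1\{a_eb_e\le0\}$ & size of a misordering\\
$a^\circ=a$ if $a\ge0,\quad a^\circ=a/2$ if $a<0$ & gap with its negative part halved\\
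$\E_{h,\omega}$ & average over the lag and the bit only\\
$L_\tau(\Beta)=\inf_g\sum_i\rho\big((\theta_i-g(\x_i'\Beta))/\tau\big)$ & log-cosh loss\\
$L^*_\sigma(\Beta)=\inf_g\sum_i\min\{(\theta_i-g(\x_i'\Beta))^2/\sigma^2,1\}$ & truncated squared loss\\
\hline
\end{tabular}
\caption{Notation for the risk bounds.}\label{tab:not}
\end{table}

\subsection{The iterated least squares estimator}\label{sec:ils}

We work under a condition that is weaker than log-concavity.
\begin{itemize}
\item[(A5)] $\varepsilon_1-\varepsilon_2$ has a density, and there are $\tau>0$
and $\kappa\ge1$ such that
\[
1-M(t)^2\le\tau M'(t)\le\kappa\qquad\text{for almost every }t\in[-D,D].
\]
\end{itemize}
The left inequality says that the log odds of a comparison grow at least linearly
with the true gap. Dividing $\Beta_0$ and the errors by $\tau$ does not change the
ranks, so we state the lemmas for $\tau=1$. Part (ii) of the first lemma explains
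why the bins are centered. The difference of two signs tends to point the same way
as the difference of the two true gaps, and the exponential moment that expresses
this is at most one, whatever the gaps are.

\begin{lem}\label{lem:pair}
Assume (A5) with $\tau=1$. Let $a_1,a_2\in[-D,D]$, and let $s_1,s_2\in\{-1,1\}$
be independent with means $\mu_1=M(a_1)$ and $\mu_2=M(a_2)$. Then
\begin{itemize}
\item[(i)] $\E e^{-s_1t}\le e^{-\rho(t)}$ for every $t$ between $0$ and $a_1$;
\item[(ii)] $\E\exp\{-\tfrac12(s_1-s_2)(a_1^\circ-a_2^\circ)\}
\le\exp\{-(\mu_1-\mu_2)^2/(16\kappa)\}$.
\end{itemize}
\end{lem}

\begin{proof}
The function $M$ is odd and nondecreasing, and on $[-D,D]$ the slope of
$\artanh M$ is at least one wherever $|M|<1$. Thus $M(t)\ge\tanh t$ on $[0,D]$.
For (i),
\[
\E e^{-s_1t}=\cosh t-\mu_1\sinh t\le\cosh t-\tanh t\,\sinh t=1/\cosh t .
\]
For (ii), take $a_1\ge a_2$ and put $\delta=a_1^\circ-a_2^\circ$, so that
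$\delta\le a_1-a_2\le2\delta$. Let
\[
\pi_+=\p[s_1>s_2]=\tfrac14(1+\mu_1)(1-\mu_2),\qquad
\pi_-=\p[s_1<s_2]=\tfrac14(1-\mu_1)(1+\mu_2).
\]
Then $\pi_+-\pi_-=(\mu_1-\mu_2)/2$. The slope bound gives
$\pi_+\ge e^{2\delta}\pi_-$, an inequality that is trivial if $\pi_-=0$. Hence
$e^\delta\pi_-\le\sqrt{\pi_+\pi_-}\le(\pi_++\pi_-)/2$. The expectation in (ii)
equals
\[
1-(1-e^{-\delta})(\pi_+-e^\delta\pi_-)\le1-\tfrac14(1-e^{-\delta})(\mu_1-\mu_2).
\]
Finally, $\mu_1-\mu_2\le\min(2\kappa\delta,2)\le4\kappa(1-e^{-\delta})$.
\end{proof}

The next three lemmas pass from two pairs to a bin, from bins to a whole step,
and from misordered pairs to the loss. Their proofs are in the appendix. For a
bin $B$, let $\bar b_B$ and $\bar\mu_B$ be the averages of $\tilde b_e$ and
$\mu_e$ over $B$, and put
\[
\Gamma_B=\sum_{e\in B}\psi_e(a_e^\circ-\bar b_B),\qquad
V_B=\sum_{e\in B}(\mu_e-\bar\mu_B)^2 .
\]

\begin{lem}\label{lem:bin}
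Assume (A5) with $\tau=1$, and fix a nonrandom $(\Beta,h,\omega)$. Then
$\E\exp\{-\Gamma_B/2+V_B/(32\kappa)\}$ is at most $2$ for every bin, and at most
$1+1/n$ for every full bin.
\end{lem}

\begin{lem}\label{lem:step}
Assume (A5) with $\tau=1$. There is a function $\Xi$ of the errors, with
$\E\Xi\le C(p\log n+\kappa\log^2n)$, such that simultaneously for all
$\Beta\in\RR^p$ and all $h,\omega$,
\[
\bPsi'(\bth-\X\Beta)\ge\frac14\sum_e\rho(v_e)-\Xi .
\]
\end{lem}

\begin{lem}\label{lem:chain}
For every $\Beta$,
\[
L_1(\Beta)\le4H\,\E_{h,\omega}\sum_e\rho(v_e),\qquad
L_1^*(\Beta)\le16H\,\E_{h,\omega}\sum_e\min(v_e,1)^2 .
\]
\end{lem}

\begin{thm}\label{thm:main}
Under (A1)--(A5), if $T\ge n\|\bth\|^2/(p\tau)^2$, then
\begin{equation}\label{eq:main}
\E L_\tau(\hat\Beta_n)\le C(p+\kappa\log n)\log^2n .
\end{equation}
\end{thm}

\begin{proof}
Take $\tau=1$. Let $\uu_t=\X\Beta^{(t)}$, and let $\bPsi_t$ be the vector used at
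step $t$. The step adds to $\uu_t$ the orthogonal projection of $(p/n)\bPsi_t$ on
the column space of $\X$, and this space contains $\bth-\uu_t$. Since
$\|\bPsi_t\|^2\le4n$,
\[
\|\uu_{t+1}-\bth\|^2\le\|\uu_t-\bth\|^2-\frac{2p}n\,\bPsi_t'(\bth-\uu_t)+\frac{4p^2}n .
\]
Summing over $t$ gives
\begin{equation}\label{eq:regret}
\frac1T\sum_{t=1}^T\bPsi_t'(\bth-\uu_t)\le\frac{n\|\bth\|^2}{2pT}+2p\le3p .
\end{equation}
By Lemmas~\ref{lem:step} and~\ref{lem:chain}, for all $\Beta$ at once,
\begin{equation}\label{eq:key}
L_1(\Beta)\le16H\big\{(\E_{h,\omega}\bPsi)'(\bth-\X\Beta)+\Xi\big\}.
\end{equation}
In particular \eqref{eq:key} holds at each iterate. The lag and bit of step $t$
are independent of the errors and of $\Beta^{(t)}$. Taking expectations and using
\eqref{eq:regret},
\[
\E L_1(\hat\Beta_n)=\frac1T\sum_{t=1}^T\E L_1(\Beta^{(t)})\le16H(3p+\E\Xi).
\]
As $H\le1+\log n$, this is \eqref{eq:main}.
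\end{proof}

\begin{lem}\label{lem:lc}
If the errors have a log-concave density with variance $\sigma^2$, then (A5)
holds for every $D$, with $\kappa=2$ and some $\tau\in[2\sigma,5\sigma]$ that does
not depend on $D$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:head}]
By Jensen's inequality, Lemma~\ref{lem:lc} and Theorem~\ref{thm:main},
\[
\rho\big(\E\Err(\hat\Beta_n)/\tau\big)\le n^{-1}\E L_\tau(\hat\Beta_n)\le Cp\log^3n/n .
\]
Now use \eqref{eq:rho}, $p\log^3n\le n$ and $\tau\le5\sigma$.
\end{proof}

The number of steps grows with the signal-to-noise ratio. When that ratio is very
large, \eqref{eq:key} can be combined with the ellipsoid method instead. We count
exact arithmetic operations; given $\uu$, one evaluation of $\E_{h,\omega}\bPsi$
takes $O(n^2\log n)$ of them.

\begin{cor}\label{cor:ell}
Assume (A1)--(A5), and let a number $A\ge\max(1,\|\bth\|/\tau)$ be given. An
estimator satisfying \eqref{eq:main} can be computed from $O(p^2\log(nA))$
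ellipsoid steps, each with one evaluation of $\E_{h,\omega}\bPsi$, and one linear
program.
\end{cor}

\subsection{Arbitrary errors}\label{sec:any}

If computing time is ignored, (A5) can be dropped. The errors may be discrete and
need have no moments. Tied responses give $s_e=0$. In this subsection $\sigma>0$
is any number such that
\begin{equation}\label{eq:med}
\p[|\varepsilon_1-\varepsilon_2|\le\sigma]\ge1/2 .
\end{equation}

\begin{lem}\label{lem:123}
$M$ is odd, and $M(t)\ge\min(t/\sigma,1)/10$ for $t\ge0$.
\end{lem}

Consider a candidate $\Beta$, the pairs that it generates, and a rival
$\Eta\in\RR^p$. For $e=(i,j)$, put $w_e=0$ if $b_e(\x_i-\x_j)'\Eta>0$. Otherwise
let $w_e$ be $(\x_i-\x_j)'\Eta$, truncated to $[-1,1]$ and rounded toward zero to
a multiple of $1/n$. Define
\[
Q(\Beta,\Eta)=\E_{h,\omega}\sum_e\Big(w_es_e-\frac{w_e^2}{20}\Big),\qquad
\tilde\Beta_n\in\argmin_{\Beta}\ \max_{\Eta}\ Q(\Beta,\Eta).
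\]
Thus $Q$ measures the evidence for the rival on the pairs where the two disagree.
It is constant on each of $n^{O(p)}$ cells of a hyperplane arrangement, so the
extrema are attained and can be found by enumeration. The definition does not
involve $\sigma$.

\begin{lem}\label{lem:zeta}
Let
$\zeta=\max_{\Beta,\Eta,h,\omega}\big\{|\sum_ew_e(s_e-\mu_e)|-\frac1{40}\sum_ew_e^2\big\}$.
Then $\E\zeta\le Cp\log n$.
\end{lem}

\begin{thm}\label{thm:any}
Under (A1)--(A4) and \eqref{eq:med}, $\E L_\sigma^*(\tilde\Beta_n)\le Cp\log^2n$.
\end{thm}

\begin{proof}
Rescale so that $\sigma=1$. If the candidate is $\Beta_0$, then $w_e\mu_e\le0$ for
every rival and every pair. So $\max_\Eta Q(\Beta_0,\Eta)\le\zeta$, and therefore
$Q(\tilde\Beta_n,\Beta_0)\le\zeta$.

Now take candidate $\tilde\Beta_n$ and rival $\Beta_0$. A nonzero $w_e$ has the
sign of $a_e$, and $|w_e|\le\min(v_e,1)\le|w_e|+1/n$. Lemma~\ref{lem:123} gives
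$w_e\mu_e\ge w_e^2/10$. Hence
\[
\zeta\ge Q(\tilde\Beta_n,\Beta_0)\ge\Big(\frac1{10}-\frac1{20}-\frac1{40}\Big)
\E_{h,\omega}\sum_ew_e^2-\zeta,
\]
that is, $\E_{h,\omega}\sum_ew_e^2\le80\zeta$. Since
$\min(v_e,1)^2\le2w_e^2+2/n^2$, Lemma~\ref{lem:chain} gives
$L_1^*(\tilde\Beta_n)\le16H(160\zeta+1)$. Apply Lemma~\ref{lem:zeta}.
\end{proof}

\subsection{A lower bound}

Say that $\Beta$ \emph{misorders} $(i,j)$ \emph{by} $\delta$ if
$\x_i'\Beta\le\x_j'\Beta$ and $\theta_i-\theta_j\ge\delta$. In that case, for every
nondecreasing $g$,
\begin{equation}\label{eq:mis}
\max\{|\theta_i-g(\x_i'\Beta)|,\ |\theta_j-g(\x_j'\Beta)|\}\ge\delta/2 .
\end{equation}

\begin{prop}\label{prop:low}
Let $n\ge2p$, let $F$ be the identity, and let the errors be $\N(0,\sigma^2)$, so
that \eqref{eq:med} holds. There is a design on which every estimator
$\check\Beta$ based on the raw responses has
$\sup_{\Beta_0}\E\Err(\check\Beta)\ge c\sigma\sqrt{p/n}$ and
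$\sup_{\Beta_0}\E L^*_\sigma(\check\Beta)\ge cp$.
\end{prop}

\begin{proof}
Put $m=\lfloor n/(2p)\rfloor$. Use each coordinate vector $m$ times and set the
other $\x_i$ to zero. Give $\Beta_0$ independent coordinates $\pm\sigma/\sqrt m$
with fair signs. Deciding one sign is a test of $\N(1,1)$ against $\N(-1,1)$, so
$\check\beta_k\beta_{0k}\le0$ with probability at least $\Phi(-1)$. For each such
$k$, match the $m$ copies of the $k$th coordinate vector with $m$ unused zero
vectors. These pairs are disjoint and misordered by $\sigma/\sqrt m$. Their
expected number is at least $\Phi(-1)pm$, and \eqref{eq:mis} gives both bounds.
\end{proof}

So Theorems~\ref{thm:head} and~\ref{thm:any} are sharp up to logarithmic factors.

\subsection{The direction of the parameter}

A small loss forces a small angle as soon as some part of the design is spread
out. Let $p\ge2$ and $\Beta_0\ne0$, and let $\phi(\Beta)\in[0,\pi]$ be the angle
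between $\Beta$ and $\Beta_0$, with $\phi(0)=\pi/2$. Suppose that
\begin{itemize}
\item[(A6)] the $\x_i$ are i.i.d.\ and independent of the errors, and there are
$r>0$ and $\lambda\in(0,1]$ such that the projection of $\x_1$ on any
two-dimensional subspace containing $\Beta_0$ has law at least $\lambda$ times the
uniform law on some disc of radius $r$.
\end{itemize}
This involves no moments, symmetry or smoothness.

\begin{lem}\label{lem:geo}
Under (A6), with probability at least $1-1/n$, every $\Beta$ with
$\phi(\Beta)\ge Cp\log n/(\lambda n)$ misorders at least $c\lambda n$ disjoint
pairs by $cr\|\Beta_0\|\phi(\Beta)$.
\end{lem}

\begin{cor}\label{cor:dir}
Assume (A2)--(A4) and (A6), with log-concave errors of variance $\sigma^2$ and
$p\log^3n\le\lambda n$. If $T$ is chosen as in Theorem~\ref{thm:head} for the
realized design, then
\[
\E\phi(\hat\Beta_n)\le
\frac{C\sigma}{r\|\Beta_0\|}\sqrt{\frac{p\log^3n}{\lambda n}}+\frac{Cp\log n}{\lambda n}.
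\]
\end{cor}

\section{Examples}\label{sec:ex}

\subsection{The earlier estimators}\label{sec:fail}

Spearmax does not satisfy the bound of Theorem~\ref{thm:head} or of
Theorem~\ref{thm:any}, even for $p=1$ and standard normal errors. Let
$m=\lfloor\sqrt n\rfloor$, $k=n-m$ and $\beta_0=1$. Put $x_i=i/n^3$ for $i\le k$
and $x_i=i$ for $i>k$. With probability tending to one, the last $m$ units have
the top $m$ ranks. Spearman's correlation between $x$ and $Y$ is then
\[
S_n=1-(1-S_k)\frac{k^3-k}{n^3-n}+O(m^3/n^3),
\]
where $S_k$ is the correlation among the first $k$ units. The ranking of those
units is within $o(1)$ of uniform in total variation. So
$\sqrt nS_k\Rightarrow\N(0,1)$ and $\sqrt nS_n\Rightarrow\N(3,1)$. With limiting
probability $\Phi(-3)>0$, Spearmax chooses the direction $-1$. It then misorders
$m$ disjoint pairs by $n/2$, so that $L_1^*\ge m$ and $\Err\ge m/4$.

Gaussian Quantile Regression fails for $p=2$. Take $n/4$ units at each of
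$(-1,-7)$, $(1,-7)$, $(0,-5)$ and $(0,19)$, with $\Beta_0=(1,1)'$ and errors
uniform on $(-1/2,1/2)$. The four indices are $-8,-6,-5,19$, so the groups do not
overlap. Their mean normal scores converge to approximately
$-1.271,-0.325,0.325,1.271$. The columns of $\X$ are orthogonal, and the estimate
converges to approximately $(0.473,0.070)'$. This puts the whole second group
above the third, so $\Err\ge1/8$ for large $n$.

\subsection{Impact of the covariate distribution}

For an isotropic log-concave design, (A6) holds with absolute constants $r$ and
$\lambda$, because an isotropic log-concave density in the plane is bounded below
by an absolute constant on a fixed disc \citep[Theorem~5.14]{lovasz2007}.
Corollary~\ref{cor:dir} then gives the angular error
$(\sigma/\|\Beta_0\|)\sqrt{p/n}+p/n$ up to logarithms, for $p$ as large as
$cn/\log^3n$.

Heavy-tailed covariates, which degraded Gaussian Quantile Regression in the
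simulations of \citet{donohue2016}, can improve the rate. For a spherical $t$
design with $\nu<2$ degrees of freedom, (A6) holds for every $r\ge1$ with $\lambda$
of order $r^{-\nu}$. Fix $p$, $\Beta_0$ and a log-concave error distribution, and
take $r=n^{1/(2+\nu)}$. Then
\[
\E\phi(\hat\Beta_n)=O\big(n^{-2/(2+\nu)}\log^{3/2}n\big).
\]
For a multivariate Cauchy design this is $n^{-2/3}$ up to logarithms.

\subsection{Impact of the error distribution}

Skewness plays no part, since $\varepsilon_1-\varepsilon_2$ is always symmetric.
If the error density lies within constant factors of a log-concave density, then
$M'$ and $1-M^2$ change only by constant factors. So (A5) also covers many
multimodal errors, with constants free of $D$.

For stable errors with unit scale and exponent $\alpha<2$, $M'(t)$ is of order
$(1+|t|)^{-1-\alpha}$ and $1-M(t)^2$ is of order $(1+|t|)^{-\alpha}$. Then (A5)
holds with $\tau$ and $\kappa$ of order $1+D$, and Theorem~\ref{thm:main} gives
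the parametric rate with a constant polynomial in $D$. Theorem~\ref{thm:any} has
no such dependence. Together with Lemma~\ref{lem:geo} it gives
$\phi(\tilde\Beta_n)=O_P(n^{-1/2}\log n)$ for a fixed number of independent stable
covariates and any error distribution.

\section{Application to responses ranked plate by plate}\label{sec:plates}

In the assay analyzed by \citet{donohue2016}, responses were ranked separately on
each plate to remove batch effects, and the analysis assumed that the plates were
biologically alike. That assumption is not needed here. Partition the $n$ units
into plates of any sizes, with any covariates. Let each plate have its own unknown
strictly increasing $F$, keep the errors i.i.d., and suppose that only the ranks
within plates are observed. Sort and pair within each plate, using one draw of
$(h,\omega)$ for all plates, and pool the pairs before forming bins.

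\begin{cor}\label{cor:plates}
With this change, Theorems~\ref{thm:head}, \ref{thm:main} and~\ref{thm:any} hold
as stated, provided that the losses allow a separate $g$ on each plate.
\end{cor}

\begin{proof}
Lemmas~\ref{lem:bin}, \ref{lem:step} and~\ref{lem:zeta} use only three facts about
the pairs: they are disjoint, they are determined by $h$, $\omega$ and the order
of the fitted values, and
$s_e=\sign(a_e+\varepsilon_i-\varepsilon_j)$. All three remain true. Apply the
proof of Lemma~\ref{lem:chain} on each plate and add the results.
\end{proof}

The bounds do not depend on the number of plates. With plates of size two, the
data are binary responses $\sign(\z_k'\Beta_0+\xi_k)$, where the $\z_k$ are
arbitrary and $\xi_k$ is a difference of two errors. The conclusion is that the
expected sum of $\rho(\z_k'\Beta_0/\tau)$, over those $k$ for which
$\z_k'\hat\Beta_n$ has the wrong sign, is at most $C(p+\kappa\log n)\log^2n$.

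\section{Discussion}

For the purpose of ordering the regression function, the minimax cost of keeping
only the ranks is at most a power of $\log n$. The upper bounds hold on every
design, and they do not require the error distribution to be known. For
log-concave errors they are reached by sorting and least squares.

The results have limits. We do not know whether any of the logarithms is
necessary. The estimator $\hat\Beta_n$ is randomized, we have no limit
distribution for it, and its bin sizes were chosen for the proof and have not been
tested numerically. For heavy-tailed errors, our polynomial-time bound depends on
the range of the index.

There is evidence that some condition like (A5) is needed for fast computation.
Let $\w$ and $\z_1,\z_2,\dots$ be unit vectors with $|\z_k'\w|\ge\delta$. Take
$\x_{2k}=(\z_k,k)$, $\x_{2k-1}=(0,k)$, $\Beta_0=(\w,10)$, and errors uniform on
$\{0,2,4\}$. The ranks are then equivalent to the labels $\sign(\z_k'\w)$, each
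flipped independently with probability $1/3$. By \eqref{eq:mis}, a polynomial-time
version of Theorem~\ref{thm:any} would find a halfspace that disagrees with $\w$
on an expected fraction $O(p\log^2n/(\delta^2n))$ of the points.
\citet{diakonikolas2023} prove lower bounds for statistical query algorithms and
low-degree tests which suggest that efficient methods for this problem need a
sample size quadratic, not linear, in the inverse error. This is not a proof of
hardness for general algorithms.

\section{Appendix}

We use two elementary facts. First, $m$ affine functions on $\RR^d$ produce at
most $(2m+1)^d$ sign vectors in $\{-1,0,1\}^m$. Indeed, adding one function at a
time shows that the maximal number satisfies $f(m,d)\le f(m-1,d)+2f(m-1,d-1)$.
Second, by Jensen's inequality, for any random variables $Z_1,\dots,Z_K$,
\begin{equation}\label{eq:max}
\E\max_{k\le K}Z_k\le\log K+\max_{k\le K}\log\E e^{Z_k}.
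\end{equation}

\subsection{Proof of Lemma~\ref{lem:bin}}
\begin{proof}
Drop the subscript $B$ and number the pairs of the bin $1,\dots,N$. Let $\gamma$
be the length of its level, so that $\gamma\le\min(\bar b,1)$. Let $\bar a^\circ$
be the average of the $a_e^\circ$, and put
\[
W=\sum_e(s_e-\bar s)a_e^\circ=\frac1N\sum_{e<f}(s_e-s_f)(a_e^\circ-a_f^\circ),
\qquad W_0=\sum_es_ea_e^\circ .
\]
Divide the couples $e<f$ into $N$ classes according to $e+f$ modulo $N$. The
couples in one class are disjoint, so their terms are independent. H\"older's
inequality across classes and Lemma~\ref{lem:pair}(ii) within classes give
\begin{equation}\label{eq:W}
\E e^{-W/2}\le\exp\Big\{-\frac1{16\kappa N}\sum_{e<f}(\mu_e-\mu_f)^2\Big\}
=e^{-V/(16\kappa)} .
\end{equation}
If $\bar s\ge0$, then $\Gamma=W$. If $\bar s<0$, then
\[
\Gamma=W+N\bar s(\bar a^\circ-\bar b)=W_0-N\bar s\,\bar b\ge W_0 .
\]
The numbers $\bar a^\circ$ and $\bar b$ are not random. If $\bar a^\circ\le\bar b$,
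then $\Gamma\ge W$ always, and \eqref{eq:W} proves the lemma.

Suppose that $\bar a^\circ>\bar b$. Lemma~\ref{lem:pair}(ii) with $a_2=0$, and
Jensen's inequality in $s_2$, give
$\E e^{-s_ea_e^\circ/2}\le e^{-\mu_e^2/(16\kappa)}$. Lemma~\ref{lem:pair}(i) and
Jensen's inequality give $\E e^{-s_ea_e^\circ/2}\le e^{-\rho(a_e^\circ)/2}$. Take
the geometric mean of these bounds and multiply over $e$. We have
$\sum_e\mu_e^2\ge V$ and
$\sum_e\rho(a_e^\circ)\ge N\rho(\bar a^\circ)\ge0.4N\gamma^2$, so
\[
\E e^{-W_0/2}\le\exp\{-V/(32\kappa)-N\gamma^2/10\}.
\]
Since $e^{-\Gamma/2}\le e^{-W/2}+e^{-W_0/2}$, the expectation in the lemma is at
most $1+e^{-N\gamma^2/10}\le2$. In a full bin $N\gamma^2=8J$, and
$e^{-0.8J}\le2^{-J}\le1/n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
Call the ordered list of pairs, together with their rounded gaps, the
\emph{configuration} of $(\Beta,h,\omega)$. It determines the bins. It is itself
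determined by $h$, $\omega$ and the signs of the functions
\[
\Beta\mapsto(\x_i-\x_j)'\Beta-k2^{-J},\qquad i\ne j,\quad 0\le k\le J2^J .
\]
There are at most $2n^4$ such functions. So the configurations form a nonrandom
set whose size $K$ satisfies $\log K\le Cp\log n$.

\emph{Rounding.} If $\tilde b_e<J$, then $0\le b_e-\tilde b_e\le1/n$ and
$\psi_e\le1$. If $\tilde b_e=J$, then $b_e\ge\tilde b_e$ and $\psi_e\le0$. Hence
\begin{equation}\label{eq:round}
\bPsi'(\bth-\X\Beta)=\sum_e\psi_e(a_e-b_e)\ge\sum_e\psi_e(a_e-\tilde b_e)-1 .
\end{equation}

\emph{Splitting the true gaps.} Put $a_e^*=a_e$ if $\tilde b_e=0$, and
$a_e^*=a_e-a_e^\circ=\min(a_e,0)/2$ otherwise. In both cases $a_e^*$ lies between
$0$ and $a_e$, $|a_e^*|\ge v_e/2$, and $q_ea_e^*\le0$. For $e$ in a bin $B$ let
$d_e=\tilde b_e-\bar b_B$, and let $d_e=0$ for the other pairs. The $d_e$ sum to
zero over each bin, where $q_e$ is constant. Therefore
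\begin{equation}\label{eq:split}
\sum_e\psi_e(a_e-\tilde b_e)\ge\sum_es_ea_e^*+U-\sum_es_ed_e,\qquad
U=\sum_B\Gamma_B+\sum_{e:\,\tilde b_e=J}(s_e-1)(a_e^\circ-J).
\end{equation}

\emph{Variation within bins.} The bins of a level of length $\gamma$ are
consecutive, so the ranges of $\tilde b_e$ over these bins add up to at most
$\gamma$. The level thus contributes at most $(8J/\gamma^2)\gamma^2$ to
$\sum_ed_e^2$. There are fewer than $2J$ levels, so $\sum_ed_e^2\le16J^2$. With
$V=\sum_BV_B$,
\begin{equation}\label{eq:var}
\sum_e\mu_ed_e=\sum_B\sum_{e\in B}(\mu_e-\bar\mu_B)d_e
\le\frac V{16\kappa}+64\kappa J^2 .
\end{equation}

Combining \eqref{eq:round}--\eqref{eq:var} with $\rho(a_e^*)\ge\rho(v_e)/4$ gives
\begin{equation}\label{eq:three}
\frac14\sum_e\rho(v_e)-\bPsi'(\bth-\X\Beta)\le Z_1+2Z_2+Z_3+64\kappa J^2+1,
\end{equation}
where
\[
Z_1=\sum_e\{\rho(a_e^*)-s_ea_e^*\},\qquad
Z_2=-\frac U2+\frac V{32\kappa},\qquad
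Z_3=\sum_e(s_e-\mu_e)d_e .
\]
These variables depend on $(\Beta,h,\omega)$ only through the configuration.

\emph{Exponential moments.} Fix a configuration. Lemma~\ref{lem:pair}(i) gives
$\E e^{Z_1}\le1$. Hoeffding's lemma gives
$\E e^{Z_3}\le\exp(\sum_ed_e^2/2)\le e^{8J^2}$. For $Z_2$, consider first a pair
with $\tilde b_e=J$. If $a_e\le J$, its term in $U$ is nonnegative. If $a_e>J$,
then $\p[s_e=-1]\le(1-\tanh a_e)/2\le e^{-2a_e}$, and so
\[
\E\exp\{-\tfrac12(s_e-1)(a_e-J)\}\le1+e^{-2a_e}e^{a_e-J}\le1+1/n .
\]
These pairs and the bins are mutually independent, and fewer than $2J$ bins are
not full. By Lemma~\ref{lem:bin}, $\E e^{Z_2}\le(1+1/n)^n2^{2J}\le3\cdot4^J$.

Let $\Xi$ be the right side of \eqref{eq:three} with each of $Z_1,Z_2,Z_3$
replaced by its maximum over configurations. By \eqref{eq:max},
$\E\Xi\le4\log K+C\kappa J^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}
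\begin{proof}
Relabel the units by position, so that $u_1\le\dots\le u_n$. For $j\le i$, let
$v_{ij}=v_{ji}$ equal $\max(\theta_j-\theta_i,0)$ if $u_j<u_i$, and
$|\theta_j-\theta_i|$ if $u_j=u_i$. This agrees with $v_e$ on pairs. In either
case,
\begin{equation}\label{eq:tri}
v_{ij}\le v_{ik}+v_{kj}\qquad(j\le k\le i).
\end{equation}
Let $m_i$ be the largest of the one-sided averages
$l^{-1}\sum_{k=1}^lv_{i,i+k}$ and $l^{-1}\sum_{k=1}^lv_{i,i-k}$, over all $l\ge1$
for which they are defined. Averaging \eqref{eq:tri} over $k$ gives
$v_{ij}\le m_i+m_j$. Thus $\theta_j-m_j\le\theta_i+m_i$ whenever $u_j\le u_i$. The
nondecreasing function $g(t)=\max\{\theta_j-m_j:u_j\le t\}$, extended as a constant
to the left of $u_1$, therefore satisfies $|\theta_i-g(u_i)|\le m_i$ for all $i$.

By Jensen's inequality, $\rho(m_i)\le\sum_{k\ne i}\rho(v_{ik})/|i-k|$. Positions
$j<i$ are paired with probability $1/(2H(i-j))$. Hence
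\[
L_1(\Beta)\le\sum_i\rho(m_i)\le2\sum_{j<i}\frac{\rho(v_{ij})}{i-j}
=4H\,\E_{h,\omega}\sum_e\rho(v_e).
\]

For the second bound, define $m_i$ from $\min(v_{ij},1)$, which also satisfies
\eqref{eq:tri}. The same argument, with the square in place of $\rho$, gives
$\sum_im_i^2\le4H\,\E_{h,\omega}\sum_e\min(v_e,1)^2$. If $m_i$ and $m_j$ are both
below $1/2$, then $\min(v_{ij},1)\le m_i+m_j<1$, so $v_{ij}\le m_i+m_j$. Construct
$g$ as above from the units with $m_i<1/2$, and take any $g$ if there are none.
Each such unit contributes at most $m_i^2$ to $L_1^*$. Every other unit
contributes at most $1\le4m_i^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lc}}
\begin{proof}
The density $f$ of $\varepsilon_1-\varepsilon_2$ is symmetric and log-concave, and
$M'=2f$. Put $\tau=1/f(0)$. Since $f\le f(0)$, we have $\tau M'\le2$. A log-concave
density has a nondecreasing hazard rate. So for $t\ge0$,
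\[
\tau M'(t)\ge2(1-M(t))\ge1-M(t)^2,
\]
and symmetry handles $t<0$. The first of these inequalities also gives
$\p[|\varepsilon_1-\varepsilon_2|>t]=1-M(t)\le e^{-2t/\tau}$, whence
$2\sigma^2\le\tau^2/2$. A density bounded by $1/\tau$ has variance at least
$\tau^2/12$, whence $\tau^2\le24\sigma^2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ell}}
\begin{proof}
Take $\tau=1$. Identify the column space of $\X$ isometrically with $\RR^d$, where
we may assume $1\le d\le\min(n,p)$. Let $G(\uu)$ be the projection of
$\E_{h,\omega}\bPsi$ on this space, so that $\|G(\uu)\|\le2\sqrt n$. Start the
ellipsoid method from the centered ball of radius $A\sqrt d+1$. At a center
$\uu_t$, keep the halfspace $\{\w:G(\uu_t)'(\w-\uu_t)\ge0\}$. If $G(\uu_t)=0$,
return $\uu_t$; then \eqref{eq:key} gives the result.

Each step multiplies the volume by at most $e^{-1/(2d+2)}$
\citep[Chapter~3]{grotschel1988}. After $O(d^2\log(nA))$ steps the ellipsoid
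contains no ball of radius $1/(2\sqrt n)$. If some $\w\in[-A,A]^d$ had
$G(\uu_t)'(\w-\uu_t)>1$ for every $t$, then the ball of this radius about $\w$
would have survived every cut. Hence
\[
\max_{\w\in[-A,A]^d}\ \min_t\ G(\uu_t)'(\w-\uu_t)\le1 .
\]
The dual of this linear program supplies probabilities $\pi_t$ with
$\sum_t\pi_tG(\uu_t)'(\w-\uu_t)\le1$ on the whole cube, and in particular at
$\w=\bth$. With probability $\pi_t$, return a $\Beta$ such that $\X\Beta=\uu_t$. By
\eqref{eq:key}, the expected loss is at most $16H(1+\E\Xi)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:123}}
\begin{proof}
Take $\sigma=1$. Since $\varepsilon_1-\varepsilon_2$ is symmetric, $M$ is odd, and
$M(t)\ge\p[|\varepsilon_1-\varepsilon_2|<t]$ for $t>0$. By monotonicity it suffices
to treat $0<t\le1$. Let $\pi_k=\p[kt\le\varepsilon_1<(k+1)t]$. Then
$M(t)\ge\sum_k\pi_k^2$, while
\[
\frac12\le\sum_{|k-l|\le\lceil1/t\rceil}\pi_k\pi_l
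\le(2\lceil1/t\rceil+1)\sum_k\pi_k^2\le\frac5t\sum_k\pi_k^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:zeta}}
\begin{proof}
The pairs and their weights are determined by $h$, $\omega$ and the signs of
$(\x_i-\x_j)'\Beta$ and $(\x_i-\x_j)'\Eta-k/n$, for $i\ne j$ and $0\le k\le n$.
These are at most $n^2(n+2)$ affine functions on $\RR^{2p}$, so there are at most
$e^{Cp\log n}$ possibilities. For each possibility and each choice of sign,
Hoeffding's lemma gives
\[
\E\exp\Big[\frac1{20}\Big\{\pm\sum_ew_e(s_e-\mu_e)-\frac1{40}\sum_ew_e^2\Big\}\Big]\le1 .
\]
Now apply \eqref{eq:max}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:geo}}
\begin{proof}
Let $P$ be the law of $\x_1$ and $P_n$ the empirical law. We use Vapnik's relative
deviation inequality \citep{anthony1993}: if a class of sets cuts out at most $S$
subsets of any $2n$ points, then with probability at least $1-4Se^{-nt^2/4}$,
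every set $I$ in the class has $P(I)-P_n(I)\le t\sqrt{P(I)}$. For intersections of
four open halfspaces, $S\le(4n+1)^{4(p+1)}$. So for an absolute constant $C_1$,
with probability at least $1-1/n$, every such set with $P(I)\ge C_1p\log n/n$ has
$P_n(I)\ge P(I)/2$. We work on this event.

Write $\phi=\phi(\Beta)$. Choose orthonormal $\mathbf e_1,\mathbf e_2$ with
$\Beta=\|\Beta\|\mathbf e_1$ and
$\Beta_0=\|\Beta_0\|(\mathbf e_1\cos\phi+\mathbf e_2\sin\phi)$. Use the
corresponding coordinates in their plane, with origin at the center of the disc in
(A6) and unit length $r/2$. The disc then contains $[-1,1]^2$.

If $\phi\le\pi/2$, put $K=\lceil2/\sin\phi\rceil$ and, for $0\le k<K$,
\[
I_k^+=\Big(\frac{2k}{2K},\frac{2k+1}{2K}\Big)\times\Big(\frac12,1\Big),\qquad
I_k^-=\Big(\frac{2k+1}{2K},\frac{2k+2}{2K}\Big)\times\Big(-1,-\frac12\Big).
\]
If $\phi>\pi/2$, put $K=1$, $I_0^+=(-1,-\frac12)\times(\frac12,1)$ and
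$I_0^-=-I_0^+$. A unit projecting into $I_k^+$ has fitted value no larger than that
of a unit projecting into $I_k^-$. Its true index is larger, in units of
$r\|\Beta_0\|/2$, by at least $\sin\phi-1/K$ in the first case and
$|\cos\phi|+\sin\phi$ in the second. Both quantities are at least $\phi/\pi$.

The rectangles are disjoint, each has probability at least $\lambda/(16\pi K)$, and
$K\le5/\phi$. If $\phi\ge Cp\log n/(\lambda n)$ with $C$ large, each therefore
receives at least $\lambda n/(32\pi K)$ units. Match the units of $I_k^+$ with those
of $I_k^-$ for each $k$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:dir}}
\begin{proof}
Let $\phi^*=\phi(\hat\Beta_n)$ if the event of Lemma~\ref{lem:geo} occurs and the
angle is at least the threshold in that lemma. Otherwise let $\phi^*=0$. Then
$\E\phi(\hat\Beta_n)\le\E\phi^*+Cp\log n/(\lambda n)$. With $\tau$ from
Lemma~\ref{lem:lc}, \eqref{eq:mis} gives
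$L_\tau(\hat\Beta_n)\ge c\lambda n\,\rho(cr\|\Beta_0\|\phi^*/\tau)$. Apply
Theorem~\ref{thm:main} conditionally on the design, and then Jensen's inequality:
\[
\rho\big(cr\|\Beta_0\|\,\E\phi^*/\tau\big)\le\frac{Cp\log^3n}{\lambda n}.
\]
The right side is bounded by an absolute constant, so \eqref{eq:rho} and
$\tau\le5\sigma$ complete the proof.
\end{proof}

\end{document}
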